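\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{center}
{\large\bf On the critical weight for balanced loss functions:\\
the Stein effect and volume growth}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
We ask for which weights $\omega$ a target $\delta_0$ can be dominated under the balanced loss
$\omega D(\delta,\delta_0)^q+(1-\omega)D(\delta,\gamma(\theta))^q$, where $D$ is a distance and
$1\le q\le2$. Let $\delta_0(X)=X$, with $X$ having a bounded, unimodal, spherically symmetric density
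on a homogeneous Riemannian manifold. Under moment conditions, the answer is governed by the growth
of the volume of balls. For $q>1$ and any $\omega\in(0,1)$, $X$ is inadmissible if and only if the
growth is exponential, or polynomial of degree greater than $q/(q-1)$. For $q=1$, $X$ is inadmissible
below a critical weight and admissible above it, and this weight is positive if and only if the growth
is exponential. For densities with exponentially bounded tails and vanishing scale, it is asymptotic to
an explicit multiple of the volume entropy. Still for $q=1$, we find the critical weight exactly for
hyperbolic space and for the usual estimator of a normal log-variance with unknown mean, and
asymptotically for the best multiple of a Wishart matrix. In particular, any positive weight removes
the Stein effect for a normal mean in every dimension, while the Stein effects for a variance and for a
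covariance matrix withstand all sufficiently small weights.

\section{Introduction}

A balanced loss function (Zellner, 1994) charges an estimate $\delta$ both for its error and for its
departure from a target estimator $\delta_0$. To dominate the target, an estimator must gain enough
accuracy, at every value of the parameter, to pay for the change. Marchand \& Strawderman (2020) began
the frequentist study of the losses
\begin{equation}\label{lossrho}
\omega\,\rho(\|\delta-\delta_0\|^2)+(1-\omega)\,\rho(\|\delta-\gamma(\theta)\|^2)
\end{equation}
with $\rho$ concave. For scale mixtures of normals and completely monotone $\rho'$, they gave
shrinkage estimators dominating $\delta_0(X)=X$. Hobbad et al.\ (2021) extended this to spherically
symmetric densities in dimension $d\ge4$ and to more general concave $\rho$.

In these findings, the weight $\omega$ limits how much one shrinks, but dominance is possible for every
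$\omega<1$. Likewise, for squared error, the admissibility of the target does not depend on $\omega$
(Dey et al., 1999; Jafari Jozani et al., 2006). The results for (\ref{lossrho}) require
$\rho'(0)<\infty$, however, and so leave out the powers $\rho(t)=t^\beta$, $\beta<1$. Among these is
the plain distance, $\beta=1/2$.

Our objective is to determine when the target can be dominated at all under such losses. We consider
\begin{equation}\label{loss}
L_\omega(\theta,\delta)=\omega\,D(\delta,\delta_0)^q+(1-\omega)\,D(\delta,\gamma(\theta))^q,
\qquad 1\le q\le 2,
\end{equation}
where $D$ is a distance on the action space $M$. Allowing a non-Euclidean $D$ lets us treat means and
covariance matrices together, and it reveals what the answer depends on.

The main result, Theorem \ref{main}, applies to bounded, unimodal, spherically symmetric densities with
enough moments on any connected homogeneous Riemannian manifold. For $q>1$, the decisive quantity is
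the degree of volume growth, and the weight plays no role. For $q=1$ there is a critical weight
$\omega_c$, which is positive exactly when the exponential growth rate $h$ of the volume is positive.
For errors of small scale with exponentially bounded tails, $\omega_c$ is asymptotic to
\[
h\times\frac{\hbox{mean distance from $X$ to $\theta$}}{\hbox{dimension}}\,.
\]
The best multiple of a Wishart matrix obeys the same law (Theorem \ref{wishart}). Exact values are
obtained for hyperbolic space (Theorem \ref{hyperbolic}) and for a normal variance (Theorem
\ref{variance}). The balanced loss with $q=1$ thus separates three classical inadmissibility results.
The one for means (Stein, 1956) disappears under any positive weight. Those for covariance matrices
(James \& Stein, 1961) and for variances (Stein, 1964) persist under small weights.

Two links between decision theory and large-scale geometry are well established. Admissibility under
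quadratic loss is tied to recurrence (Brown, 1971; Eaton, 1992; see Roshka, 2026, for volume tests), and
minimaxity is tied to amenability (Kiefer, 1957; Bondar \& Milnes, 1981). Our criterion for $q=1$
differs from both: $\R^3$ is transient but has $\omega_c=0$, and some amenable groups have
$\omega_c>0$. Geodesic shrinkage under unbalanced squared distance, in spaces of non-positive
curvature, was studied by McCormack \& Hoff (2022). We know of no earlier determination of a critical
weight.

Section 2 contains preliminary material and an admissibility theorem for general models and targets.
Section 3 constructs dominating estimators and proves the main result. Section 4 evaluates critical
weights in three problems.

\section{Preliminary results and a condition for admissibility}

\subsection{Preliminary definitions and properties}

Competing estimators may be randomized, and the target has finite risk. Throughout,
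$\kappa=\omega/(1-\omega)$, $q'=q/(q-1)\in[2,\infty]$, and $c,C$ are positive constants which may change
from line to line. The difference in risks between $\delta$ and $\delta_0$, divided by $1-\omega$, is
\[
\Delta_\kappa(\theta,\delta)=\kappa\,\E_\theta D(\delta,\delta_0)^q
+\E_\theta\{D(\delta,\gamma(\theta))^q-D(\delta_0,\gamma(\theta))^q\}.
\]
It is non-decreasing in $\kappa$. Hence there is a {\it critical weight} $\omega_c\in[0,1]$ such that
$\delta_0$ is inadmissible for $\omega<\omega_c$ and admissible for $\omega>\omega_c$. We write
$\kappa_c=\omega_c/(1-\omega_c)$. For $q=1$, the triangle inequality gives $\omega_c\le1/2$.

A {\it homogeneous space} will mean a connected Riemannian manifold $M$ whose isometries act
transitively. We write $d$ for its dimension, $D$ for its distance, $dx$ for its volume, and $B(y,t)$ for
an open ball, whose volume $V(t)$ does not depend on $y$. We fix a point $o$ and set $r_y=D(y,\cdot)$.
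For a vector field $g$, the inequality $\dv g\le F$ means that
\[
-\int g\cdot\nabla\varphi\,dx\le\int F\varphi\,dx
\]
for all Lipschitz $\varphi\ge0$ with compact support. The following facts are standard, and are
justified in the Appendix.

\begin{lemma}\label{geometry}
For a homogeneous space $M$, there are constants $a,\ell,t_0>0$ such that the following hold.
\begin{enumerate}
\item[{\bf (a)}] The volume entropy $h=\lim_{t\to\infty}t^{-1}\log V(t)$ exists and is finite. If $h>0$,
then $\int e^{-sr_o}dx\to\infty$ as $s\downarrow h$.
\item[{\bf (b)}] If $h=0$, there is an integer $N\ge0$ with $ct^N\le V(t)\le Ct^N$ for $t\ge1$. Moreover,
for Lipschitz $\varphi$,
\[
\int_{B(o,t)}\int_{B(o,t)}|\varphi(x)-\varphi(y)|\,dx\,dy\le2t\,V(2t)\int_{B(o,3t)}|\nabla\varphi|\,dx .
\]
\item[{\bf (c)}] For every $\theta$, almost every $x$, and $v\in T_xM$ with $|v|\le1$,
\[
D(\theta,\exp_xv)^2\le r_\theta(x)^2+2r_\theta(x)\,v\cdot\nabla r_\theta(x)+C(1+r_\theta(x))|v|^2 .
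\]
Also, $r_\theta$ is convex along geodesics contained in $B(\theta,3t_0)$.
\item[{\bf (d)}] For Lipschitz $w\ge0$ with $w(0)=0$,
\[
\dv\{w(r_y)\nabla r_y\}\le w'(r_y)+(d-1)\,a\coth(ar_y)\,w(r_y).
\]
\item[{\bf (e)}] To each $v\in T_yM$ one can attach, continuously in $(y,v)$, a vector field $\xi_{y,v}$
with $|\xi_{y,v}|\le|v|e^{\ell r_y}$ and the following property. If $\varphi$ is bounded and Lipschitz and
$\int|w(r_o)|e^{\ell r_o}dx<\infty$, then the derivative of $y\mapsto\int w(r_y)\varphi\,dx$ in the
direction $v$ equals $\int w(r_y)\,\xi_{y,v}\cdot\nabla\varphi\,dx$.
\end{enumerate}
\end{lemma}

We call $N$ the {\it growth degree} of $M$, and we set $N=\infty$ when $h>0$.

\subsection{Admissibility of a general target}

In this subsection, $(M,D)$ is any separable metric space and $X\sim P_\theta$ is any model. Consider a
prior $\pi$, possibly improper, with proper posteriors and a $\sigma$-finite marginal $m$ that dominates
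every $P_\theta$. Write $R=D(\delta_0(x),\gamma(\theta))$. The proof below uses the method of Blyth
(1951).

\begin{theorem}\label{admissible}
Suppose that, for some finite $N\ge0$, some $\kappa_0\ge0$ and some $o\in M$:
\begin{enumerate}
\item[{\bf (i)}] $\pi\{\theta:D(o,\gamma(\theta))\le t\}\le Ct^N$ for $t\ge1$;
\item[{\bf (ii)}] $\sup_x\E(R^{N+5}\,|\,x)<\infty$;
\item[{\bf (iii)}] $\E\{D(z,\gamma(\theta))^q-R^q\,|\,x\}\ge-\kappa_0\,D(z,\delta_0(x))^q$ for all $x$ and
all $z\in M$.
\end{enumerate}
If $N\le q'$, then $\delta_0$ is admissible under (\ref{loss}) whenever $\kappa>\kappa_0$.
\end{theorem}

\noindent{\bf Proof.} For $0<\epsilon<1$, set $L=e^{1/\epsilon^2}$ and
\[
\varphi(r)=(1+r)^{-\epsilon}(1+r/L)^{-N-1},\qquad
\eta(r)=-\frac{\varphi'(r)}{\varphi(r)}=\frac{\epsilon}{1+r}+\frac{N+1}{L+r}\,.
\]
The constants below do not depend on $\epsilon$. If $|r-r'|\le R$, then
\begin{equation}\label{moderate}
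\varphi(r')\le(1+R)^{N+2}\varphi(r),\qquad \eta(r')\le(1+R)\,\eta(r).
\end{equation}
Denote by $\varphi_\theta,\eta_\theta$ the values at $r=D(o,\gamma(\theta))$, and by $\varphi_x,\eta_x$
those at $r=D(o,\delta_0(x))$. By (ii), $\Pro(R\le C\,|\,x)\ge1/2$, so that (\ref{moderate}) gives, for
each fixed $s\ge0$,
\begin{equation}\label{transfer}
\int\varphi_x\eta_x^s\,dm\le C\int\varphi_\theta\eta_\theta^s\,d\pi .
\end{equation}
The right side is finite by (i). The case $s=0$, together with (\ref{moderate}) and (ii), shows that
$\delta_0$ has finite integrated risk under $\varphi_\theta\,\pi(d\theta)$.

For an action $z$, put $t=D(z,\delta_0(x))$ and $U=D(z,\gamma(\theta))^q-R^q$. The mean value theorem
gives
\[
|U|\le2t(1+R)+2t^q,\qquad |\varphi_\theta-\varphi_x|\le\varphi_x\eta_x(1+R)^{N+4}.
\]
Therefore, by (ii) and (iii),
\[
\E\{\varphi_\theta(\kappa t^q+U)\,|\,x\}\ge\varphi_x\{(\kappa-\kappa_0)t^q-C\eta_x(t+t^q)\}.
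\]
Note that $\sup\eta\to0$ as $\epsilon\to0$. For small $\epsilon$, the right side is thus at least
$c\,\varphi_xt$ if $q=1$. If $q>1$, it is at least $\varphi_x(ct^q-C\eta_x^{q'})$ by Young's inequality.

Now suppose that $\Delta_\kappa(\theta,\delta)\le0$ for all $\theta$, and integrate against
$\varphi_\theta\,\pi(d\theta)$. If $q=1$, we obtain $\delta=\delta_0$ $m$-almost everywhere. If $q>1$, we
obtain from (\ref{transfer})
\begin{eqnarray*}
\int\varphi_x\,\E\{D(\delta,\delta_0)^q\,|\,x\}\,dm
&\le&C\epsilon^{q'}\int\{1+D(o,\gamma(\theta))\}^{-q'-\epsilon}d\pi+CL^{-q'}\int\varphi_\theta\,d\pi\\
&\le&C(\epsilon^{q'-1}+L^{-\epsilon}),
\end{eqnarray*}
where we summed over dyadic shells using (i) and $N\le q'$. As $\epsilon\to0$, the bound tends to $0$ and
$\varphi_x\to1$. By Fatou's lemma, $\delta=\delta_0$ $m$-almost everywhere in this case as well. Since $m$
dominates the model, the two risks coincide. \qed

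\begin{remark}\label{convex}
Condition (iii) says that $\delta_0$ is generalized Bayes under (\ref{loss}) with $\kappa=\kappa_0$. Suppose
that $q=1$ and that $M$ is complete and simply connected with non-positive curvature, so that distances
are convex. Let $u$ be the unit tangent vector at $\delta_0(x)$ pointing to $\gamma(\theta)$. Then (iii)
holds as soon as $|\E(u\,|\,x)|\le\kappa_0$ for all $x$.
\end{remark}

\begin{example}
Let $X\sim f(x-\theta)$ on $\R^d$, with $d+5$ finite moments and no symmetry assumed. The best
equivariant estimator under $\|\delta-\theta\|^q$ satisfies (i)--(iii) for the flat prior, with $N=d$ and
$\kappa_0=0$. Used as the target, it is admissible for every $\omega>0$ when $d\le q/(q-1)$, and so in all
dimensions when $q=1$. The condition $\rho'(0)<\infty$ of Marchand \& Strawderman (2020) therefore
cannot be dropped.
\end{example}

\section{Risk analysis for loss $\omega D(\delta,X)^q+(1-\omega)D(\delta,\theta)^q$}

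\subsection*{A. The model}

Here $X$ and $\theta$ belong to a homogeneous space $M$, with $\gamma(\theta)=\theta$, $\delta_0(X)=X$ and
$R=D(X,\theta)$.

\begin{assumption}\label{model}
$X$ has density $f(D(x,\theta))$ with respect to volume, where $f$ is bounded and non-increasing.
Moreover, $\E R^q<\infty$, and $\E R^{N+5}<\infty$ if $N<\infty$.
\end{assumption}

Examples are the Riemannian normal laws $f(t)\propto e^{-t^2/2\sigma^2}$, uniform laws on balls, and
bounded scale mixtures of normals on $\R^d$ with enough moments. Our dominating estimators have the
form
\[
\delta_\epsilon(X)=\exp_X\{\epsilon\,g(X)\},
\]
which is $X+\epsilon g(X)$ in the Euclidean case. We call $(g,\mu)$ a {\it shrinkage pair} if $g$ is a
bounded measurable vector field, $\mu$ is a bounded positive function with Lipschitz logarithm, and
\begin{equation}\label{pair}
\dv g\le-\mu,\qquad |g|^q\le C\mu .
\end{equation}
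This replaces Stein's inequality $\|g\|^2+2\dv g\le0$.

\subsection*{B. Further technical results}

We first construct shrinkage pairs. For polynomial growth, the construction is related to the flow
criterion for $q'$-parabolicity (Gol'dshtein \& Troyanov, 1999).

\begin{lemma}\label{polynomial}
If $q'<N<\infty$, there exists a shrinkage pair.
\end{lemma}

\noindent{\bf Proof.} Let $u_j$ be the uniform probability density on $B(o,2^j)$, $j\ge0$. By Lemma
\ref{geometry}(b),
\[
\Big|\int(u_{j+1}-u_j)\varphi\,dx\Big|\le C\,2^{j(1-N)}\int_{B(o,6\cdot2^j)}|\nabla\varphi|\,dx .
\]
The Hahn--Banach theorem then provides a field $J_j$, vanishing outside $B(o,6\cdot2^j)$, with
$|J_j|\le C2^{j(1-N)}$ and $\dv J_j=u_{j+1}-u_j$. Put $b_j=2^{j(N-q')}$ and $g=\sum_{j\ge0}b_jJ_j$. The series
converges uniformly, and $|g|\le C(1+r_o)^{1-q'}$. Since $b_ju_{j+1}\to0$ uniformly, summation by parts
gives
\[
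\dv g=-u_0-\sum_{j\ge1}(1-2^{q'-N})\,b_ju_j\le-c(1+r_o)^{-q'}.
\]
Take $\mu=c(1+r_o)^{-q'}$, and note that $q(q'-1)=q'$. \qed

\medskip
For exponential growth, we obtain a pair whose divergence is proportional to $|g|$ itself, with any
constant below $h$. The measure on rays in the first step is the construction of Patterson (1976), with
the shadow estimate of Sullivan (1979). Lyons (1995) obtained related flows on Cayley graphs.

\begin{lemma}\label{exponential}
If $0<\lambda<h$, there exists a pair $(g,\mu)$ with $\lambda|g|\le\mu$ which is a shrinkage pair for every
$q\ge1$.
\end{lemma}

\noindent{\bf Proof.} {\it Step 1: a measure on rays.} For $s>h$, let $Y$ have density proportional to
$e^{-sr_o}$. Let $Q_s$ be the law of the path that follows the almost surely unique minimizing geodesic
from $o$ to $Y$ at unit speed, and then stays at $Y$. The $1$-Lipschitz paths $z:[0,\infty)\to M$ starting
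at $o$ form a compact space under locally uniform convergence. Let $Q$ be a weak limit point of $Q_s$ as
$s\downarrow h$.

By Lemma \ref{geometry}(a), the closed set $\{z:r_o(z(T))=T\}$ has $Q_s$-probability tending to $1$, for
each $T$. So $Q$ is carried by geodesic rays. If the geodesic from $o$ to $y$ meets $B(x,1)$, then
$r_o(y)\ge r_o(x)+r_x(y)-2$. Since $\int e^{-sr_x}=\int e^{-sr_o}$ by homogeneity, the open set of paths
meeting $B(x,1)$ has $Q_s$-probability at most $e^{2s-sr_o(x)}$. Its $Q$-probability is thus at most
$e^{2h-hr_o(x)}$. Define
\[
\Lambda(A)=\int\!\!\int_0^\infty e^{ht}\,1_A(z(t))\,dt\,Q(dz).
\]
A ray can be in $B(x,1)$ only at times within $1$ of $r_o(x)$. Hence
\begin{equation}\label{local}
\sup_x\Lambda(B(x,1))\le2e^{3h}.
\end{equation}

{\it Step 2: smoothing.} Choose $\varrho\in(0,1)$, below the injectivity radius, with
$\lambda e^{\ell\varrho}<h$. Let $w:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\varrho/2]$ and to $0$
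beyond $\varrho$. Set
\[
\mu_0=\int w(r_y)\,\Lambda(dy),\qquad
g_0=-\int\!\!\int_0^\infty e^{ht}\,w(r_{z(t)})\,\xi_{z(t),\dot z(t)}\,dt\,Q(dz).
\]
Then $\mu_0$ is bounded by (\ref{local}), and $|g_0|\le e^{\ell\varrho}\mu_0$. For a test function
$\varphi\ge0$, the function $\Phi(y)=\int w(r_y)\varphi\,dx$ is smooth with compact support. By Lemma
\ref{geometry}(e) and an integration by parts,
\[
-\int g_0\cdot\nabla\varphi\,dx=\int\!\!\int_0^\infty e^{ht}\frac{d}{dt}\Phi(z(t))\,dt\,Q(dz)
=-\Phi(o)-h\int\mu_0\varphi\,dx .
\]
Thus $\dv g_0\le-h\mu_0$.

{\it Step 3: adding tails.} Let $\chi(t)=\min(1,2t/\varrho)$ and
\[
\beta=h+\sup_{t>0}\{\chi'(t)+(d-1)\,a\coth(at)\,\chi(t)\}<\infty .
\]
Put $J_y=\chi(r_y)e^{-\beta r_y}\nabla r_y$. By Lemma \ref{geometry}(d),
\[
\dv J_y\le\{\beta-h-\beta\chi(r_y)\}\,e^{-\beta r_y}\le\beta\,w(r_y)-h\,e^{-\beta r_y}.
\]
The function $\mu_1=\int e^{-\beta r_y}\Lambda(dy)$ is positive, and it is bounded by (\ref{local}) since
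$\beta>h$. With $\eta=(h-\lambda e^{\ell\varrho})/\beta>0$, define
\[
g=g_0+\eta\int J_y\,\Lambda(dy),\qquad \mu=\lambda e^{\ell\varrho}\mu_0+\eta h\,\mu_1 .
\]
Then $\dv g\le-\mu$ and $\lambda|g|\le\mu$. As $\mu$ is bounded, $|g|^q\le C\mu$ for $q\ge1$. Finally, the
function $t\mapsto\lambda e^{\ell\varrho}w(t)+\eta he^{-\beta t}$ has a Lipschitz logarithm, and therefore so
does $\mu$. \qed

\medskip
The next lemma turns (\ref{pair}) into a risk bound. As in Marchand \& Strawderman (2020), the first
step is to bound the concave function $t^{q/2}$ by its tangent. Define
\[
k(t)=\int_t^\infty q\,s^{q-1}f(s)\,ds,\qquad K(\theta)=\int k(r_\theta)\,\mu\,dx .
\]

\begin{lemma}\label{risk}
Suppose that Assumption \ref{model} holds, that $3\le N\le\infty$, and that $(g,\mu)$ is a shrinkage pair.
Then $0<K(\theta)<\infty$. Moreover, there is a constant $C$ such that, for all $\theta$, all $\kappa$, and
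$0<\epsilon\le1/\sup|g|$,
\[
\E_\theta|g(X)|^q\le CK(\theta),\qquad
\Delta_\kappa(\theta,\delta_\epsilon)\le\kappa\epsilon^q\,\E_\theta|g(X)|^q-(\epsilon-C\epsilon^2)K(\theta).
\]
\end{lemma}

\noindent{\bf Proof.} Since $f(t)\le1/V(t)\le Ct^{-3}$ for $t\ge1$, the function $k$ is finite, Lipschitz,
and tends to $0$. Apply $\dv g\le-\mu$ to $\varphi=(k(r_\theta)-\eta)_+$ and let $\eta\downarrow0$. Dominated
and monotone convergence give
\begin{equation}\label{stein}
\E_\theta\{qR^{q-1}g(X)\cdot\nabla r_\theta(X)\}\le-K(\theta).
\end{equation}
In particular $K(\theta)<\infty$. Also $K(\theta)\ge c\,\mu(\theta)>0$, because $k(0)>0$ and $\log\mu$ is
Lipschitz. We claim that
\begin{equation}\label{compare}
\E_\theta\{(1+R^{q-2}+R^{q-1})\,\mu(X)\}\le CK(\theta).
\end{equation}
As $N\ge3$ forces $d\ge2$, the event $R\le2$ contributes at most $C\mu(\theta)$. If $r=r_\theta(x)>2$, the
monotonicity of $f$ gives $(1+r^{q-2}+r^{q-1})f(r)\le6k(r-1)$. Consider the point at distance $3/2$ from $x$
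on a minimizing geodesic to $\theta$. The ball of radius $1/2$ about it lies in $B(x,2)$, and
$r_\theta\le r-1$ there. Hence
\[
k(r-1)\le V(1/2)^{-1}\int_{B(x,2)}k(r_\theta(y))\,dy .
\]
Multiply by $\mu(x)$, use $\mu(x)\le C\mu(y)$ for $y\in B(x,2)$, and integrate in $x$. This proves
(\ref{compare}), and with it the first inequality of the lemma.

By Lemma \ref{geometry}(c) and the concavity of $t^{q/2}$, almost surely
\[
D(\delta_\epsilon,\theta)^q-R^q\le\epsilon\,qR^{q-1}g(X)\cdot\nabla r_\theta(X)
+C\epsilon^2(R^{q-2}+R^{q-1})\,|g(X)|^2 .
\]
Since $|g|^2\le C\mu$ and $D(\delta_\epsilon,X)\le\epsilon|g(X)|$, the second inequality follows from
(\ref{stein}) and (\ref{compare}). \qed

\subsection*{C. Dominance results}

\begin{theorem}\label{main}
Let $M$ be a homogeneous space with dimension $d$, volume entropy $h$ and growth degree $N\le\infty$.
Consider estimating $\theta$ under Assumption \ref{model} and loss (\ref{loss}), with $\delta_0(X)=X$.
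\begin{enumerate}
\item[{\bf (a)}] If $1<q\le2$ and $0<\omega<1$, then $X$ is inadmissible if and only if $N>q/(q-1)$.
\item[{\bf (b)}] If $q=1$, then $\omega_c>0$ if and only if $h>0$.
\item[{\bf (c)}] Let $q=1$ and $f(t)\propto F(t/\sigma)$, where $F$ is non-increasing, $F(t)\le Ce^{-ct}$, and
$F(\|z\|)$ is the density of a random vector $Z$ in $\R^d$. Then
\[
\lim_{\sigma\to0}\frac{\omega_c}{\sigma}=\frac{h\,\E\|Z\|}{d}\,.
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} {\bf (a), (b)} Take volume as the prior. The marginal is then volume, and the
posterior density is $f(D(x,\theta))$. The balls $B(z,t)$ and $B(x,t)$ have equal volumes and $f$ is
non-increasing, so $B(x,t)$ has at least the posterior probability of $B(z,t)$. Hence $z=x$ minimizes
$\E\{D(z,\theta)^q\,|\,x\}$. If $N$ is finite and $N\le q'$, Theorem \ref{admissible} applies with
$\kappa_0=0$, and $X$ is admissible for all $\omega>0$.

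In the remaining cases $N\ge3$, and Lemma \ref{polynomial} or Lemma \ref{exponential} supplies a
shrinkage pair. By Lemma \ref{risk},
\[
\Delta_\kappa(\theta,\delta_\epsilon)\le K(\theta)\,(C\kappa\epsilon^q+C\epsilon^2-\epsilon).
\]
For small $\epsilon$, this is negative for all $\theta$ if $q>1$, and also if $q=1$ and $C\kappa<1$.

{\bf (c)} Assumption \ref{model} holds for small $\sigma$, so by (b) we may suppose that $h>0$. Put
$A=\E\|Z\|/d$. It suffices to show that $\kappa_c/\sigma\to hA$. The area of a sphere of radius $t$ is
asymptotic to its Euclidean value as $t\to0$, and is at most $Ct^{d-1}e^{Ct}$. Also,
\[
\int_0^\infty t^{d-1}\int_t^\infty F(s)\,ds\,dt=\frac1d\int_0^\infty s^dF(s)\,ds .
\]
Dominated convergence thus gives, for every fixed real $b$, as $\sigma\to0$,
\begin{equation}\label{small}
\E e^{bR}\to1,\qquad \E(R^2e^{bR})=O(\sigma^2),\qquad \int k(r_o)\,e^{br_o}dx\sim\sigma A .
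\end{equation}

For the lower bound, let $0<\lambda<h$, take the pair of Lemma \ref{exponential}, and let $b$ be the
Lipschitz constant of $\log\mu$. Neither depends on $\sigma$. We have
\[
\lambda\,\E_\theta|g(X)|\le\mu(\theta)\,\E e^{bR},\qquad K(\theta)\ge\mu(\theta)\int k(r_o)\,e^{-br_o}dx .
\]
Applying Lemma \ref{risk} for fixed $\sigma$ and small $\epsilon$, we obtain
\[
\kappa_c\ge\frac{\lambda\int k(r_o)\,e^{-br_o}dx}{\E e^{bR}}\sim\lambda\sigma A .
\]

For the upper bound, let $\lambda>h$ and use the finite prior with density $\nu=e^{-\lambda r_o}$. Note that
$e^{-\lambda R}\le\nu(\theta)/\nu(x)\le e^{\lambda R}$. Let $u\in T_xM$ be the initial direction of the
minimizing geodesic to $\theta$. For a unit vector $v$, we differentiate $x\mapsto\int k(r_x)\nu\,d\theta$ in
the direction $v$, once directly and once by Lemma \ref{geometry}(e). This gives
\[
\int f(r_x)\,(u\cdot v)\,\nu\,d\theta=\int k(r_x)\,\xi_{x,v}\cdot\nabla\nu\,d\theta
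\le\lambda\,\nu(x)\int k(r_x)\,e^{(\ell+\lambda)r_x}d\theta .
\]
By (\ref{small}), uniformly in $x$,
\[
|\E(u\,|\,x)|\le\lambda\sigma A+o(\sigma),\qquad \E(R^2\,|\,x)=O(\sigma^2).
\]
Consider an action $z=\exp_x(tv)$, with $t=D(x,z)$ and $|v|=1$. If $t>t_0$, then
$\E\{D(z,\theta)-R\,|\,x\}\ge t-2\E(R\,|\,x)>0$ for small $\sigma$. If $t\le t_0$, the convexity in Lemma
\ref{geometry}(c) gives $D(z,\theta)-R\ge-t\,u\cdot v$ when $R\le t_0$, while $D(z,\theta)-R\ge-t$ always.
Hence
\[
\E\{D(z,\theta)-R\,|\,x\}\ge-t\,\{|\E(u\,|\,x)|+2\Pro(R>t_0\,|\,x)\}\ge-t\,\{\lambda\sigma A+o(\sigma)\}.
\]
Theorem \ref{admissible} with $N=0$ yields $\kappa_c\le\lambda\sigma A+o(\sigma)$. We conclude by letting
$\lambda\to h$ in both bounds. \qed

\begin{example}
For $q>1$, $X$ is inadmissible on $\R^d$ exactly when $d>q/(q-1)$. On $\R^3$ this means $q>3/2$. The
Heisenberg group also has dimension $3$, but $N=4$, and the condition becomes $q>4/3$.

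The group Sol, that is $\R^3$ with metric $e^{2z}dx^2+e^{-2z}dy^2+dz^2$, is amenable and unimodular, so
that $X$ is minimax by the Hunt--Stein theorem. Its growth is exponential, and hence $\omega_c>0$ for
$q=1$. A positive critical weight is therefore not merely a failure of minimaxity.
\end{example}

\begin{remark}
Part (b) extends to $0<q<1$ if $\E e^{bR}<\infty$ for all $b$, with a randomized dominating estimator. If
$h=0$, apply Theorem \ref{admissible} with the distance $D^q$, exponent $1$, and degree $N/q$. If $h>0$,
rescale the pair of Lemma \ref{exponential} so that $|g|\le1$. Report $\exp_X(\epsilon g/|g|)$ with
probability $|g(X)|$, and $X$ otherwise. Inequality (\ref{stein}) follows as before, after also truncating
$k$ from above. The left side of (\ref{compare}) is at most $C\mu(\theta)$ by the moment assumption. The
same calculation then gives $\Delta_\kappa\le K(\theta)(C\kappa\epsilon^q+C\epsilon^2-\epsilon)$. This is
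negative if we choose first $\epsilon$, and then $\kappa$, small enough.
\end{remark}

\section{Critical weights for loss $\omega D(\delta,\delta_0)+(1-\omega)D(\delta,\gamma(\theta))$}

Throughout this section $q=1$. Each lower bound on $\kappa_c$ comes from an explicit estimator, and each
upper bound comes from Theorem \ref{admissible} and Remark \ref{convex}. We start with a case where
Theorem \ref{main}(c) has an exact counterpart.

\begin{theorem}\label{hyperbolic}
Let $M$ be hyperbolic space with dimension $d\ge2$ and curvature $-1$. Let $X$ have any density of the
form $f(D(x,\theta))$ with $\E R^6<\infty$. For estimating $\theta$ with target $X$,
\[
\kappa_c=(d-1)\,\E\{V(R)/V'(R)\}.
\]
Moreover, $X$ is not minimax for $\omega<\omega_c$, and it is minimax for $\omega>\omega_c$.
\end{theorem}

\noindent{\bf Proof.} Denote the right side by $\kappa^*$. In the upper half-space model, the function
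$\psi(x)=-\log x_d$ satisfies $|\nabla\psi|=1$ and $\dv\nabla\psi=d-1$. The estimator
$\delta_\epsilon=\exp_X(-\epsilon\nabla\psi)$ multiplies the last coordinate of $X$ by $e^\epsilon$. It commutes
with horizontal translations and with dilations, and so has constant risk. By bounded convergence and
the divergence theorem,
\[
\lim_{\epsilon\downarrow0}\epsilon^{-1}\Delta_\kappa(\theta,\delta_\epsilon)
=\kappa-\E_\theta(\nabla\psi\cdot\nabla r_\theta)(X)=\kappa-\kappa^* .
\]
Thus $X$ is neither admissible nor minimax for $\kappa<\kappa^*$.

Now take the prior density $\nu=(1+\cosh r_o)^{1-d}$. It satisfies condition (i) of Theorem
\ref{admissible} with $N=1$. It is superharmonic, since $\dv\nabla\nu=-d(d-1)(1+\cosh r_o)^{-d}$. Its sphere
means therefore decrease with the radius, and the posterior law of $R$ is stochastically smaller than its
sampling law. This gives condition (ii).

Put $r=r_o(x)$, and let $u_1$ be the component of $u$ in the direction of $o$. By the law of cosines, the
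posterior density of $u$ given $R=t$ is proportional to $(1-su_1)^{1-d}$, where
\[
s=\frac{\sinh r\,\sinh t}{1+\cosh r\,\cosh t}\le\tanh t .
\]
Let $G(s)$ be the mean of $u_1$ under this density. The other components of $u$ have mean $0$. We have
$G(0)=0$, and $G$ is increasing by a monotone likelihood ratio ordering. Hence
\[
|\E(u\,|\,x)|\le\E\{G(\tanh R)\,|\,x\}\le\E\,G(\tanh R).
\]
To evaluate $G$, consider $P(\exp_x(tu))=(\cosh t-u_1\sinh t)^{1-d}$. This is a Poisson kernel: it is
harmonic, $P(x)=1$, and its derivative at $x$ in the first coordinate direction is $d-1$. Its sphere means
about $x$ equal $1$. Differentiating $\int_{B(y,t)}P=V(t)P(y)$ at $y=x$ in that direction gives
$V'(t)\,G(\tanh t)=(d-1)V(t)$. So (iii) holds with $\kappa_0=\kappa^*$. For $\kappa>\kappa^*$, $X$ is then
admissible with constant risk, and hence minimax. \qed

\medskip
A minimax target remains minimax when the loss is balanced (see Theorem 2 of Marchand \& Strawderman,
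2020). Theorem \ref{hyperbolic} exhibits a non-minimax target, and the exact weight beyond which it
becomes minimax.

We turn to two classical normal problems, which fall outside Assumption \ref{model}. In the first, the
conditioning argument is that of Stein (1964), and the prior is a variant of the one used by Brewster \&
Zidek (1974).

\begin{theorem}\label{variance}
Let $X\sim N_d(\zeta,\sigma^2I_d)$ and $S\sim\sigma^2\chi^2_n$ be independent, with $d,n\ge1$ and
$\theta=(\zeta,\sigma^2)$ unknown. Consider estimating $\gamma(\theta)=\log\sigma^2$ with $D(s,t)=|s-t|$ and
the best equivariant target $\delta_0=\log(S/c_n)$, where $c_n$ is the median of $\chi^2_n$. Then
\[
\omega_c=1-\frac{1}{2\,\Pro(\chi^2_{n+d}>c_n)}\,.
\]
\end{theorem}

\noindent{\bf Proof.} We must show that $\kappa_c=\kappa^*$, where $\kappa^*=2\Pro(\chi^2_{n+d}>c_n)-1>0$.
Let $U=S/(S+\|X\|^2)$ and $\delta_\epsilon=\delta_0-\epsilon\,1\{U>e^{-\epsilon}\}$. Represent $\|X\|^2/\sigma^2$
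as $\chi^2_{d+2J}$ with $J$ Poisson. Given $(J,U)$, we have $(S+\|X\|^2)/\sigma^2\sim\chi^2_{n+d+2J}$. On
$\{U>e^{-\epsilon}\}$, it follows that
\[
\Pro(\delta_0-\gamma\ge\epsilon\,|\,J,U)\ge\Pro(\chi^2_{n+d}\ge c_ne^{2\epsilon})=:p_\epsilon .
\]
Subtracting $\epsilon$ lowers the error by $\epsilon$ if $\delta_0-\gamma\ge\epsilon$, and raises it by at most
$\epsilon$ otherwise. Hence
\[
\Delta_\kappa(\theta,\delta_\epsilon)\le\epsilon\,(\kappa+1-2p_\epsilon)\,\Pro_\theta(U>e^{-\epsilon}),
\]
which is negative for all $\theta$ if $\kappa<\kappa^*$ and $\epsilon$ is small.

For the converse, give $\log\sigma^2$ the flat prior. Independently, let $W\sim\hbox{Beta}(\alpha,1)$ with
$0<\alpha<n/2$, and let $\zeta\,|\,\sigma,W\sim N_d(0,\sigma^2(W^{-1}-1)I_d)$. Condition (i) holds with $N=1$.
The posterior density of $T=S/\sigma^2$ is proportional to $t^{(n+d)/2-1}e^{-t/2}G(t)$, where
\[
G(t)=\int_0^1w^{d/2+\alpha-1}e^{-wt\|X\|^2/2S}\,dw .
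\]
Here $G(t)$ is non-increasing, while $t^{d/2+\alpha}G(t)$ is non-decreasing. For all data, the posterior law
of $T$ thus lies stochastically between $\chi^2_{n-2\alpha}$ and $\chi^2_{n+d}$. Since
$\delta_0-\gamma=\log(T/c_n)$, condition (ii) holds. Moreover,
\[
2\Pro(\chi^2_{n-2\alpha}>c_n)-1\le\E\{\hbox{sign}(\delta_0-\gamma)\,|\,X,S\}\le\kappa^* .
\]
The left side exceeds $-\kappa^*$ for small $\alpha$, and then (iii) holds with $\kappa_0=\kappa^*$. \qed

\medskip
For a univariate normal sample of size ten ($n=9$, $d=1$), this gives $\omega_c\approx0.16$. For fixed $n$
and $d\to\infty$, $\omega_c$ tends to its largest possible value, $1/2$.

Our last result shows that the law of Theorem \ref{main}(c) also holds for a Wishart matrix. The
dominating estimator is of the triangular type introduced by James \& Stein (1961). Below, $\|\cdot\|$
denotes the Frobenius norm.

\begin{theorem}\label{wishart}
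Let $S\sim W_p(n,\Sigma)$ with $n\ge p\ge2$. Consider estimating $\Sigma$ with
$D(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|$ and target $\delta_0=a_nS$, the multiple of $S$ that minimizes
$\E D(\delta_0,\Sigma)$. Then $\omega_c>0$. Moreover, for fixed $p$ and with $d=p(p+1)/2$,
\[
\lim_{n\to\infty}\sqrt n\,\omega_c=\sqrt{\frac{p(p^2-1)}{6}}\;\frac{\E\sqrt{\chi^2_d}}{d}\,.
\]
\end{theorem}

\noindent{\bf Proof.} The positive definite matrices form a simply connected homogeneous space of
non-positive curvature, whose geodesics from $I$ are $t\mapsto e^{tH}$ with $H$ symmetric. In the
coordinate $H$, with eigenvalues $\lambda_i$, the volume has density
\[
\prod_{i<j}\frac{\sinh\{(\lambda_i-\lambda_j)/2\}}{(\lambda_i-\lambda_j)/2}
\]
(Helgason, 1984). Let $\Gamma$ be the diagonal matrix with entries $(p+1-2i)/2$, and let
$h=\|\Gamma\|=\sqrt{p(p^2-1)/12}$. The density above is at most $e^{h\|H\|}$.

Take $\Sigma=I$ and $H=\log(a_nS)$. Orthogonal invariance and the first-order condition for $a_n$ give
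$\E(H/\|H\|)=0$. With respect to volume, $H_0=\log(S/n)$ has density proportional to
$\exp\{-\frac n2\tr(e^{H_0}-I-H_0)\}$. This trace is asymptotic to $\|H_0\|^2/2$ near $0$, and is at least
$c\min(\|H_0\|,\|H_0\|^2)$. By dominated convergence, $\sqrt{n/2}\,H_0$ converges, in law and with all
exponential moments, to a standard normal vector $Z$ in the $d$-dimensional space of symmetric matrices.
The number $\sqrt{n/2}\,\log(na_n)$ minimizes a convex function which converges to $t\mapsto\E\|Z+tI\|$, and
so it tends to $0$. Hence $\sqrt{n/2}\,H$ converges to $Z$ in the same sense.

{\it Lower bound.} With $A_j$ the leading $j\times j$ block of $A$, let
\[
\psi(A)=\sum_{j<p}\log\det A_j-\frac{p-1}2\log\det A .
\]
For lower triangular $T$ we have $\psi(TAT')=\psi(TT')+\psi(A)$, and the gradient of $\psi$ at $I$ is $\Gamma$.
Its gradient at $TT'$ is therefore $T\Gamma T'$, of Riemannian length $h$. Write $\delta_0=TT'$ and put
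$\delta_\epsilon=Te^{-\epsilon\Gamma/h}T'$. This estimator has constant risk, and
$D(\delta_\epsilon,\delta_0)=\epsilon$. With $\phi(t)=\psi(e^{tH})$, bounded convergence gives
\[
\lim_{\epsilon\downarrow0}\epsilon^{-1}\Delta_\kappa(\Sigma,\delta_\epsilon)
=\kappa-\frac1h\,\E\frac{\phi'(1)}{\|H\|}\,.
\]
Since $\phi'(0)=\tr(\Gamma H)$ and $\E(H/\|H\|)=0$, we obtain
\[
\kappa_c\ge\frac1h\,\E\frac{\phi'(1)-\phi'(0)}{\|H\|}\,.
\]
By the Cauchy--Binet formula, each leading minor of $e^{tH}$ is a non-negative combination of exponentials
in $t$, so $\phi$ is convex. Expanding the minors gives $\phi''(0)=\sum_{i<j}(j-i)H_{ij}^2$, which is almost
surely positive. Thus $\kappa_c>0$. Also $\phi'(1)-\phi'(0)=\phi''(0)+O(\|H\|^3)$ as $H\to0$. Fatou's lemma
and the isotropy of $Z$ then yield
\[
\liminf_{n\to\infty}\sqrt{n/2}\;\kappa_c\ge\frac1h\sum_{i<j}\frac{j-i}{2}\;\frac{\E\|Z\|}{d}
=\frac{h\,\E\|Z\|}{d}\,.
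\]

{\it Upper bound.} For $\lambda>h$, take the finite prior with density
$\nu=\exp\{-\lambda(1+r_I^2)^{1/2}\}$ with respect to volume. The gradient of $\log\nu$ is bounded by
$\lambda$, and its Hessian is bounded by the Hessian comparison theorem. Under the volume prior, the
posterior law of $\Sigma$ is that of $\delta_0^{1/2}e^{-H}\delta_0^{1/2}$, with $H$ distributed as above, and $u$
corresponds to $-H/\|H\|$. Under $\nu$, this law is reweighted by
\[
\nu(\Sigma)/\nu(\delta_0)=1+\tr(BH)+O(\|H\|^2e^{\lambda\|H\|}),
\]
uniformly in $S$, for some symmetric $B=B(S)$ with $\|B\|\le\lambda$. Now $\E(H/\|H\|)=0$ and
$\E\{Z\tr(BZ)/\|Z\|\}=B\,\E\|Z\|/d$. Therefore
\[
\sup_S|\E(u\,|\,S)|\le\sqrt{2/n}\,\{\lambda\,\E\|Z\|/d+o(1)\}.
\]
For large $n$, Theorem \ref{admissible} with $N=0$ gives the same bound for $\kappa_c$. Letting
$\lambda\downarrow h$ completes the proof. \qed

\section{Concluding remarks}

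For the spherically symmetric models of Assumption \ref{model}, volume growth decides whether $X$ can be
dominated under a balanced power loss with positive weight. When departures from the target are charged
in proportion to their length, polynomial growth of any degree is insufficient, and exponential growth
always suffices for small weights. The critical weight then measures how strongly inadmissible the
target is.

Our findings have limits. The dominating estimators of Theorem \ref{main} come from existence arguments,
unlike those of Section 4. We have not settled admissibility at a positive critical weight itself, nor
found the exact value in Theorem \ref{wishart} for finite $n$. Finally, Theorem \ref{admissible} applies to
general models and targets, but we have proved matching dominance results only under spherical symmetry
and in the two normal problems of Section 4. A converse for general generalized Bayes targets would be
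of interest.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{geometry}}

A homogeneous space is complete, has positive injectivity radius, and has sectional curvatures in some
interval $[-a^2,a^2]$. The identity component $G$ of its isometry group is a Lie group acting transitively,
with compact stabilizers. For these facts and the comparison theorems below, see Petersen (2016).

{\bf (a)} A maximal $1$-separated subset of $B(o,t+1)$ has at most $V(t+2)/V(1/2)$ points, and the balls of
radius $t'+2$ about these points cover $B(o,t+t'+2)$. So $t\mapsto V(t+2)/V(1/2)$ is submultiplicative. By
Fekete's lemma, $h$ exists and $V(t+2)\ge ce^{ht}$. It remains to note that
$\int e^{-sr_o}dx=s\int_0^\infty e^{-st}V(t)\,dt$.

{\bf (b)} A connected Lie group either has exponential growth, or is unimodular with growth comparable to
$t^N$ for an integer $N$ (Guivarc'h, 1973; Jenkins, 1973). Normalize Haar measure on $G$ so that it projects
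to the volume of $M$, and put $|s|=D(o,so)$. Then $\{|s|<t\}$ has measure $V(t)$, and $G$ and $M$ have the
same growth.

For the inequality we use the usual translation argument (Saloff-Coste, 2002), and we may assume that
$\varphi$ is smooth. Given $s$ with $|s|<2t$, write a unit-speed minimizing geodesic from $o$ to $so$ as
$\tau\mapsto s_\tau o$, with $s_\tau\in G$. By right invariance of Haar measure,
\begin{eqnarray*}
\int_{|b|<t}|\varphi(bo)-\varphi(bso)|\,db&\le&\int_0^{|s|}\!\!\int_{|b|<t}|\nabla\varphi|(bs_\tau o)\,db\,d\tau\\
&\le&2t\int_{B(o,3t)}|\nabla\varphi|\,dx .
\end{eqnarray*}
Integrating over $|s|<2t$ gives the result.

{\bf (c)} By Toponogov's hinge theorem, it suffices to check the inequality in constant curvature $-a^2$.
There, the Hessian of $r_\theta^2/2$ is at most $ar_\theta\coth(ar_\theta)\le1+ar_\theta$, and Taylor's formula
applies. The convexity follows from Hessian comparison, if $3t_0$ is less than both $\pi/2a$ and the
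injectivity radius.

{\bf (d)} Use polar coordinates about $y$, and integrate by parts along each geodesic up to its cut point.
The boundary term contributes a non-positive amount to $-\int w(r_y)\nabla r_y\cdot\nabla\varphi\,dx$. By
Bishop's theorem, the logarithmic derivative of the volume density at radius $t$ is at most
$(d-1)a\coth(at)$.

{\bf (e)} Evaluation at $o$ maps the Lie algebra of $G$, viewed as a space of Killing fields, onto $T_oM$.
Averaging over the stabilizer gives an equivariant linear right inverse $v\mapsto\xi_{o,v}$, which we
transport to every $y$ by $G$. Along a geodesic from $y$, $\xi_{y,v}$ is a Jacobi field with initial value $v$
and initial derivative at most $C|v|$. Bounded curvature then gives $|\xi_{y,v}|\le|v|e^{\ell r_y}$.

The flow $s_t$ of $\xi_{y,v}$ consists of isometries, so
\[
\int w(r_{s_ty}(x))\,\varphi(x)\,dx=\int w(r_y(x))\,\varphi(s_tx)\,dx .
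\]
Since $D(x,s_tx)\le|t|\,|\xi_{y,v}(x)|$, we may differentiate under the integral at $t=0$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann.
Math. Statist.}, 22, 22--42.
\item Bondar, J.V. \& Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein
and related conditions on groups. {\it Z. Wahrsch. Verw. Gebiete}, 57, 103--128.
\item Brewster, J.F. \& Zidek, J.V. (1974). Improving on equivariant estimators. {\it Ann. Statist.}, 2,
21--38.
\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value
problems. {\it Ann. Math. Statist.}, 42, 855--903.
\item Dey, D., Ghosh, M. \& Strawderman, W.E. (1999). On estimation with balanced loss functions. {\it
Statist. Probab. Lett.}, 45, 97--101.
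\item Eaton, M.L. (1992). A statistical diptych: admissible inferences -- recurrence of symmetric Markov
chains. {\it Ann. Statist.}, 20, 1147--1179.
\item Gol'dshtein, V. \& Troyanov, M. (1999). The Kelvin--Nevanlinna--Royden criterion for
$p$-parabolicity. {\it Math. Z.}, 232, 607--619.
\item Guivarc'h, Y. (1973). Croissance polynomiale et p\'eriodes des fonctions harmoniques. {\it Bull. Soc.
Math. France}, 101, 333--379.
\item Helgason, S. (1984). {\it Groups and Geometric Analysis}. Academic Press.
\item Hobbad, L., Marchand, \'E. \& Ouassou, I. (2021). On shrinkage estimation of a spherically symmetric
distribution for balanced loss functions. arXiv:2102.13083.
\item Jafari Jozani, M., Marchand, \'E. \& Parsian, A. (2006). On estimation with weighted balanced-type
loss function. {\it Statist. Probab. Lett.}, 76, 773--780.
\item James, W. \& Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp.}, 1,
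361--379.
\item Jenkins, J.W. (1973). Growth of connected locally compact groups. {\it J. Funct. Anal.}, 12, 113--127.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\it
Ann. Math. Statist.}, 28, 573--601.
\item Lyons, R. (1995). Random walks and the growth of groups. {\it C. R. Acad. Sci. Paris S\'er. I}, 320,
1361--1366.
\item Marchand, \'E. \& Strawderman, W.E. (2020). On shrinkage estimation for balanced loss functions. {\it
J. Multivariate Anal.}, 175. arXiv:1904.03171.
\item McCormack, A. \& Hoff, P. (2022). The Stein effect for Fr\'echet means. {\it Ann. Statist.}, 50,
3647--3676.
\item Patterson, S.J. (1976). The limit set of a Fuchsian group. {\it Acta Math.}, 136, 241--273.
\item Petersen, P. (2016). {\it Riemannian Geometry}, third edition. Springer.
\item Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a
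doubling-Poincar\'e prior that neither test decides. arXiv:2610.34309.
\item Saloff-Coste, L. (2002). {\it Aspects of Sobolev-Type Inequalities}. Cambridge University Press.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal
distribution. {\it Proc. Third Berkeley Symp.}, 1, 197--206.
\item Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution
with unknown mean. {\it Ann. Inst. Statist. Math.}, 16, 155--160.
\item Sullivan, D. (1979). The density at infinity of a discrete group of hyperbolic motions. {\it Publ.
Math. IH\'ES}, 50, 171--202.
\item Zellner, A. (1994). Bayesian and non-Bayesian estimation using balanced loss functions. In {\it
Statistical Decision Theory and Related Topics V}, Springer, 377--390.
\end{list}

\end{document}
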